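\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Local}{\textsc{Local}}
\newcommand{\Thin}{\textsc{Thin}}
\newcommand{\Root}{\textsc{SquareRoot}}
\newcommand{\poly}{\mathrm{poly}}

\title{3-Ruling Sets in $O(\log\log\log n)$ Rounds\\ in the Low-Memory MPC Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\beta$-ruling set of a graph is an independent set that has a member within distance $\beta$ of every node. Kothapalli, Pai, and Pemmaraju (FSTTCS 2020) showed how to compute one in $O(\beta\log^{1/(2^{\beta+1}-2)}\Delta\cdot\log\log n)$ rounds of the low-memory Massively Parallel Computation (MPC) model. On general graphs this is $\log^{\Omega(1)}n$ for every constant $\beta$.

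We give a randomized algorithm that computes a 3-ruling set of any graph in $O(\log\log\log n)$ rounds, with high probability. It uses $O(n^\eps)$ memory per machine and $O(m+n^{1+\eps})$ total memory, for any constant $0<\eps<1$. The algorithm is component-stable. If the 1-vs-2 cycles conjecture holds, then known lower bounds make it optimal among component-stable algorithms for every constant $\beta\ge3$, and exponentially faster than any component-stable algorithm for maximal independent set. The case $\beta=2$ remains open.

The main tool is a simulation theorem that compresses $r$ distributed rounds into $O(\log r)$ MPC rounds on graphs that may be dense. It applies to covering algorithms that select few nodes from each cluster of a low-degree cluster graph. We show that the 3-ruling set problem on an arbitrary graph can be brought into this form.
\end{abstract}

\section{Introduction}

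In the \emph{Massively Parallel Computation (MPC)} model~\cite{KSV10}, the input is spread over machines of limited memory that exchange messages in synchronous rounds. For a graph with $n$ nodes, $m$ edges, and maximum degree $\Delta$, the most demanding of the standard regimes is the \emph{low-memory} one. Here a machine holds $O(n^\eps)$ words for a constant $\eps<1$, which may be too little for the neighbors of a single node.

Symmetry breaking is a basic test of what can be done in this regime. A \emph{$\beta$-ruling set} is an independent set $I$ such that every node is at most $\beta$ hops from $I$. The case $\beta=1$ is a maximal independent set (MIS), which Ghaffari and Uitto~\cite{GU19} compute in $\tilde O(\sqrt{\log n})$ rounds. A constant $\beta$ is often just as useful. For instance, ruling sets have been the bottleneck in MPC algorithms for clustering (see~\cite{CJJLW26}).

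Kothapalli, Pai, and Pemmaraju~\cite{KPP20} studied how much time this relaxation saves. Their Sample-and-Gather technique finds a $\beta$-ruling set, for $\beta\ge 2$, in $O(\beta\log^{1/(2^{\beta+1}-2)}\Delta\cdot\log\log n)$ rounds with $\tilde O(m+n^{1+\eps})$ total memory. The exponent is $1/6$ for $\beta=2$ and $1/14$ for $\beta=3$. These are still the best published bounds for general graphs (see the survey in~\cite{BLMU26}).

The known lower bounds are much smaller. They assume the 1-vs-2 cycles conjecture and apply to component-stable algorithms~\cite{GKU19,CDP21}; both notions are recalled in Section~\ref{sec:beta}. They are $\Omega(\log\log n)$ for MIS and $\Omega(\log\log\log n)$ for ruling sets with constant $\beta$. So the gap for ruling sets is doubly exponential, and even an $O(\log\log n)$-round algorithm would not show that they are easier than MIS. This leads to two questions.
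\begin{quote}
\emph{How many low-memory MPC rounds does it take to compute a ruling set of constant radius in a general graph? Is this number below the lower bound for MIS?}
\end{quote}

\subsection{Main Results}

\begin{enumerate}
\item We show (Theorem~\ref{thm:main}) that a 3-ruling set of any graph can be computed with high probability in $O(\log\log\log n)$ rounds, using $O(n^\eps)$ memory per machine and $O(m+n^{1+\eps})$ total memory. Here $0<\eps<1$ is any constant. This is a doubly exponential improvement over~\cite{KPP20} within the same memory bounds.

\item We deduce (Corollary~\ref{cor:tight}) that, under the 1-vs-2 cycles conjecture, this round complexity is optimal among component-stable algorithms for every constant $\beta\ge3$. Under the same conjecture and within the same class, these ruling sets are exponentially easier than MIS. The lower bounds come from earlier work, and our contribution is the algorithm that meets them.
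\end{enumerate}
The authors of~\cite{KPP20} asked whether \emph{2-ruling} sets can be computed in $\poly(\log\log n)$ rounds. We do not settle that case.

\medskip\noindent\textbf{Technical Contributions.}
The standard way to simulate $r$ distributed rounds in $O(\log r)$ MPC rounds is to gather $r$-hop neighborhoods by repeated doubling~\cite{LW10}. This requires the neighborhoods to fit on a machine. In~\cite{GU19,KPP20} they fit because only a sparse random set of nodes is active. However, if each node has $\sigma$ sampled neighbors, then a neighborhood may have $\sigma^r$ sampled nodes. A long simulation can therefore afford only a small sample, and a small sample makes little progress. We avoid this trade-off with three ideas.

The first is a \emph{simulation theorem for clustered graphs} (Theorem~\ref{thm:sim}). Suppose that the nodes are partitioned into stars and that each star is adjacent to at most $F$ stars. If we sample $\sigma$ nodes from each star, an $r$-hop neighborhood contains only about $\sigma F^r$ sampled nodes. The sample size is now paid once, so we can take $\sigma=n^{\Omega(1)}$. We run the distributed algorithm on the sample alone. If it selects few nodes from each star, then its output also serves all but an $n^{-\Omega(1)}$ fraction of every star. A constant number of passes therefore suffices.

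The second is a \emph{distributed procedure that meets these requirements} (Section~\ref{sec:root}). It maintains a dominating set of which every uncovered node sees at most $f$ members within three hops. In $O(1)$ rounds it replaces $f$ by about $\sqrt f$. Repeated subsampling would lose one hop of radius each time. We instead build a new dominating set in every step, by greedy set cover inside local groups. Wherever the new set is too dense, the greedy algorithm also supplies many nodes with few conflicts among them, and one step of Luby's algorithm on these nodes covers the region.

The third is a \emph{constant-round construction of the stars} (Lemma~\ref{lem:cluster}). Even if every node touches few stars, a star can touch many, because its members may touch different ones. We show that one more Luby step covers all such stars.

After $O(\log\log\log n)$ square-root steps, $f$ is down to $n^{O(1/\log\log n)}$. The remaining $O(\log\log n)$ steps then fit into a single application of the simulation theorem.

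\subsection{Other Related Work}

The closest result is that of Baumecker, Latypov, Maus, and Uitto~\cite{BLMU26}. They compute a 2-ruling set in $O(\log\log\log n)$ rounds, within our memory bounds, for graphs of arboricity $2^{\poly(\log\log n)}$. They too run a few steps directly and then gather the rest. In their setting Luby steps quickly reduce the maximum degree, so ordinary doubling applies. The use of a Luby step~\cite{Luby86,ABI86} to cover a node that has many nearby candidates also appears in~\cite{CKPU23,BMU25}. With linear memory per machine, 2-ruling sets take $O(1)$ rounds~\cite{CKPU23}. Deterministic low-memory algorithms with $\log^{\Theta(1)}n$ rounds are given in~\cite{GP24,JKPS25}.

In the \Local\ model, the sparsification of~\cite{KP12,BKP14}, combined with~\cite{Gha16,RG20}, gives $\beta$-ruling sets in $O(\beta\log^{1/\beta}\Delta)+\poly(\log\log n)$ rounds. Our outermost loop is this sparsification with a polynomially large step. Gfeller and Vicari~\cite{GV07} reduce degrees polynomially in each round, at the cost of one hop per round. Flin et al.~\cite{FGHMN26} recover radius 2 when the local independence number is bounded, by letting each ruler choose new candidates. Clusterings in which each node sees few clusters were used for MIS in~\cite{GG23}.

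The counting argument by which a short solution for a sample serves most of the input is classical. It underlies Occam's razor in learning theory~\cite{BEHW87}, Clarkson's algorithm~\cite{Cla95}, and filtering and sample-and-prune in MapReduce~\cite{LMSV11,KMVV13}. We apply it to each cluster separately.

\subsection{Technical Preliminaries}

\noindent\textbf{Models.}
Nodes have distinct IDs, each fitting in a word of $O(\log n)$ bits. In a round of the \Local\ model, every node may send an arbitrary message to each neighbor. In a round of the low-memory MPC model, every machine computes locally and then sends and receives $O(n^\eps)$ words. Throughout, $\eps$ is a constant, hidden constants may depend on it, and $n$ is sufficiently large. An \emph{MPC round} always refers to $O(n^\eps)$ words per machine and $O(m+n^{1+\eps})$ words in total. Every choice that we leave unspecified is made by smallest ID.

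\medskip\noindent\textbf{MPC simulations.}
Sorting and prefix sums take $O(1)$ MPC rounds~\cite{GSZ11}. Hence, whatever the degrees are, $O(1)$ rounds suffice to annotate each edge with $O(1)$ words from its endpoints, to compute a minimum over every neighborhood, or to group items by a key.

We also use \emph{doubling}~\cite{LW10}. Suppose that each vertex of a graph has a record and a machine of its own. Suppose further that every ball of radius $2r$ has at most $b$ vertices, whose records total at most $s$ words. A machine that knows its ball of radius $i$ sends it to all machines of that ball, after which every machine knows its ball of radius $2i$. In this way all balls of radius $r$ are gathered in $O(1+\log r)$ rounds, with $O(bs)$ words per machine.

\medskip\noindent\textbf{Probability.}
Let $L=\lceil c_0\ln n\rceil$ for a large constant $c_0$, so that in particular $L\ge6(1+\ln n)$. We write \emph{whp} for probability $1-n^{-c}$, where $c$ can be made any constant by increasing $c_0$. Union bounds over polynomially many events are left implicit. For a sum $Y$ of independent indicators with mean $\mu$, we use the Chernoff bounds
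\[
\Pr[Y\ge a]\le2^{-a}\quad(a\ge6\mu),\qquad\qquad \Pr[Y\le\mu/2]\le e^{-\mu/8}.
\]
A \emph{rank} is a fresh uniform number in $[0,1]$. Whp, $O(\log n)$ bits of each rank decide all comparisons that we make.

\medskip\noindent\textbf{Graph-theoretic notation.}
We write $B_i(v)$ for the set of nodes within distance $i$ of $v$. We put $N^+(v)=B_1(v)$ and $N^+(X)=\bigcup_{v\in X}N^+(v)$. For $d\ge1$, a set $X$ is \emph{$d$-bounded} if $|X\cap N^+(x)|\le d$ for all $x\in X$.

Our algorithms grow an independent set $I$. A node is \emph{covered} if it is within distance 3 of $I$. At any time we work on a set $W$ of uncovered nodes, called \emph{demands}, and a node leaves $W$ as soon as it is covered. Covered nodes stay in the graph and still count for distances. Every node of $N^+(W)$ is at distance at least 3 from $I$. We only ever add independent subsets of $N^+(W)$ to $I$, so $I$ stays independent.

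\section{The Clustered Sample-and-Gather Simulation}\label{sec:sim}

We first describe the inputs and the algorithms to which the simulation applies.

\begin{definition}
A \emph{clustering} of $W$ assigns to each $v\in W$ a \emph{center} $c(v)\in N^+(v)$, such that $c(v)=v$ whenever $v$ is itself the center of some demand. The \emph{cluster} of a center $s\in c(W)$ is $C_s=\{s\}\cup c^{-1}(s)$. Two clusters are adjacent in the \emph{cluster graph} if an edge of $G$ joins them. For $F\ge2$, the clustering has \emph{degree $F$} if every cluster is equal or adjacent to at most $F$ clusters.
\end{definition}

Clusters are disjoint, and they may be arbitrarily large. A ball of radius $i$ in the cluster graph has at most $F^i$ clusters. For $U\subseteq W$, let $H_U=G[U\cup c(U)]$. When we run an algorithm on $H_U$, each node knows its center and whether it belongs to $U$.

\begin{definition}\label{def:frugal}
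Fix a clustering of $W$. A \Local\ algorithm is \emph{$(r,k,d)$-frugal} if, on $H_U$ for every $U\subseteq W$, it runs in $r\ge1$ rounds, uses $O(r)$ random words per node, and outputs node sets $J$ and $Z$ with the following properties.
\begin{enumerate}
\item[(a)] $J$ is independent, and every node of $U$ is within distance 3 of $J$ or within distance 1 of $Z$ in $H_U$.
\item[(b)] $|J\cap C|+|Z\cap C|\le k$ for every cluster $C$.
\item[(c)] $Z$ is $d$-bounded whp.
\end{enumerate}
Properties (a) and (b) must hold for all outcomes of the random choices.
\end{definition}

\begin{theorem}[Clustered Sample-and-Gather]\label{thm:sim}
Suppose we are given a clustering of $W$ of degree $F$ and an $(r,k,d)$-frugal algorithm, where
\begin{equation}\label{eq:fit}
F^{2r+3}\,kL\le n^{\eps/6}.
\end{equation}
Let $q=\lceil6/\eps\rceil$. In $O(1+\log r)$ MPC rounds we can, whp, extend $I$ and compute $d$-bounded sets $Z_1,\dots,Z_q$ such that every remaining demand lies in $N^+(Z_1\cup\dots\cup Z_q)$.
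\end{theorem}

\begin{proof}
Put $\rho=n^{\eps/6}$ and $K=F^3k$. Call a demand \emph{waiting} if it is not in $N^+(Z_i)$ for any set $Z_i$ computed so far. We make $q$ passes. Pass $j$ has two steps.
\begin{description}
\item[Step 1:] Put each waiting demand into $U$ independently with probability $p_j=\min\{1,\,2KL\rho^j/n\}$.
\item[Step 2:] Run the frugal algorithm on $H_U$ to obtain $J$ and $Z$. Add $J$ to $I$ and set $Z_j=Z$.
\end{description}
The graph $H_U$ is an induced subgraph of $G$, and its nodes lie in $N^+(W)$. So $I$ remains independent, and each $Z_j$ is $d$-bounded in $G$ whp. If $p_j=1$, then by (a) no demand waits after pass $j$. Since $\rho^q\ge n$, we have $p_q=1$, and the output is correct. The next two claims bound the running time.

\begin{claim}\label{cl:shrink}
Whp, for $0\le j\le q$, every cluster has at most $n/\rho^j$ waiting demands after $j$ passes.
\end{claim}
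\begin{proof}
This is clear if $j=0$ or $p_j=1$, so assume otherwise. Condition on the earlier passes and fix a cluster $C$. For node sets $A$ and $A'$, let $R(A,A')$ consist of the demands of $C$ that are waiting at the start of pass $j$ and are, in $G$, neither within distance 3 of $A$ nor within distance 1 of $A'$.

There are at most $(2n+1)^K\le e^{KL}$ pairs with $|A|+|A'|\le K$. If such a pair has $|R(A,A')|>n/\rho^j$, then $U$ misses $R(A,A')$ with probability at most $e^{-p_jn/\rho^j}=e^{-2KL}$. So, with probability at least $1-e^{-KL}$, all these pairs satisfy
\begin{equation}\label{eq:occam}
R(A,A')\cap U=\emptyset\quad\Longrightarrow\quad|R(A,A')|\le n/\rho^j .
\end{equation}

Let $D$ be the union of the clusters within distance 3 of $C$ in the cluster graph. Take $A=J\cap D$ and $A'=Z\cap D$. By (b), $|A|+|A'|\le F^3k=K$. A path of length at most 3 in $H_U$ that starts in $C$ stays in $D$, so (a) gives $R(A,A')\cap U=\emptyset$. This pair depends on $U$, but \eqref{eq:occam} holds for all pairs at once. Every demand of $C$ that still waits after the pass lies in $R(A,A')$, which proves the claim.
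\end{proof}

\begin{claim}
Whp, each pass takes $O(1+\log r)$ MPC rounds.
\end{claim}
\begin{proof}
By Claim~\ref{cl:shrink}, the expected number of nodes sampled from a cluster in pass $j$ is at most $p_jn/\rho^{j-1}\le2KL\rho$. Whp the actual number is at most $12KL\rho$, which is at most $12\rho^2$ by \eqref{eq:fit}. So every cluster has $O(\rho^2)$ nodes in $H_U$, and each of them has $O(F\rho^2)$ neighbors there.

Give each cluster a machine and a record. The record lists the cluster's nodes in $H_U$, with their inputs, their random words, and their incident edges in $H_U$. Each edge is annotated with the centers of its endpoints. Since $r\le\rho$ by \eqref{eq:fit}, a record has $O(F\rho^4)$ words. All records are built in $O(1)$ rounds by sorting.

A ball of radius $2r$ in the cluster graph has at most $F^{2r}\le\rho$ clusters, and their records total $O(F^{2r+1}\rho^4)=O(\rho^5)$ words. Apply doubling to the subgraph of the cluster graph defined by the edges of $H_U$. This gathers all balls of radius $r$ in $O(1+\log r)$ rounds. It uses $O(\rho^6)=O(n^\eps)$ words on each of at most $n$ machines.

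The machine of $C$ now knows the $r$-hop neighborhood in $H_U$ of each of its nodes, so it can compute their outputs. Finally, updating the sets of demands and of waiting demands takes $O(1)$ rounds.
\end{proof}

Since $q$ is a constant, the theorem follows.
\end{proof}

\section{A Fast 3-Ruling Set Algorithm}

We measure progress by the local density of a dominating set for the demands.

\begin{definition}
For $f\ge1$, a set $S$ is an \emph{$f$-skeleton} for $W$ if
\[
W\subseteq N^+(S),\qquad S\subseteq N^+(W),\qquad\text{and}\qquad|S\cap B_3(v)|\le f\ \text{ for all }v\in W.
\]
\end{definition}

An $f$-skeleton is $f$-bounded, because each $s\in S$ has a demand $v\in N^+(s)$, and then $N^+(s)\subseteq B_2(v)$. Adding an MIS of $G[S]$ to $I$ covers all demands. Our goal is thus a $\poly(\log n)$-skeleton, on which an MIS can be found quickly.

\subsection{Sparsifying a skeleton}\label{sec:root}

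Everything in this subsection holds in any graph with at most $n$ nodes, so we may later apply it both to $G$ and to $H_U$. The basic operation is one step of Luby's algorithm on a set $X\subseteq N^+(W)$.

\begin{quote}
$\Thin(X)$: Every node of $X$ draws a rank. A node of $X$ joins $I$ if its rank is smaller than the ranks of all its neighbors in $X$. Covered nodes leave $W$.
\end{quote}
This takes $O(1)$ rounds in both the \Local\ and the MPC model.

\begin{lemma}\label{lem:thin}
If $X$ is $d$-bounded, then whp every demand $v$ that remains after $\Thin(X)$ satisfies $|X\cap B_3(v)|\le dL^4$.
\end{lemma}
\begin{proof}
Fix a demand $v$ for which $Y=X\cap B_3(v)$ has more than $dL^4$ nodes. Let $X'$ consist of the nodes of $X$ with rank at most $1/d$. By the Chernoff bounds, whp $X'$ is $L$-bounded and $|Y\cap X'|\ge L^4/2$. Condition on such a set $X'$. The ranks of its nodes are then independent and uniform in $[0,1/d]$.

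In the graph induced by $X'$, a ball of radius 2 has at most $L^2$ nodes. So we can greedily choose at least $L^2/2$ nodes of $Y\cap X'$ whose closed neighborhoods in this graph are disjoint. Each of them has the smallest rank in that neighborhood with probability at least $1/L$, independently of the others. Such a node joins $I$, since the nodes of $X\setminus X'$ have larger ranks. Hence $v$ stays uncovered with probability at most $(1-1/L)^{L^2/2}\le e^{-L/2}$.
\end{proof}

The \emph{greedy partition} of a node set $Q$ is obtained as follows. While some nodes of $Q$ are unassigned, choose a node $u$ of the graph for which $N^+(u)$ contains the most unassigned nodes of $Q$. These nodes form a new \emph{piece}, whose \emph{head} is $u$. Let $P(v)$ be the piece that contains $v$. The next lemma is the standard analysis of greedy set cover~\cite{Lov75,Chv79}.

\begin{lemma}\label{lem:greedy}
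Every node $u$ satisfies $\sum_{v\in Q\cap N^+(u)}1/|P(v)|\le L/6$. If $Q\subseteq N^+(A)$, then there are at most $|A|L/6$ pieces.
\end{lemma}
\begin{proof}
List $Q\cap N^+(u)$ in order of assignment. When the piece of the $i$th node from the end is formed, $N^+(u)$ has at least $i$ unassigned nodes of $Q$. So that piece has at least $i$ nodes, and the sum is at most $\sum_{i\le n}1/i\le L/6$. The number of pieces equals $\sum_{v\in Q}1/|P(v)|$, so summing the first bound over $u\in A$ gives the second.
\end{proof}

The following procedure takes an $f$-skeleton $S$ for $W$ and returns a new skeleton.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1:} $\Root(S,f)$
\begin{enumerate}
\item Mark each node of $S$ independently with probability $1/\sqrt f$.
\item Let $W_1$ be the set of demands that have a marked node within distance 2. Each of them takes one such node as its \emph{label}. Each demand $v$ in $W_2=W\setminus W_1$ takes a node of $S\cap N^+(v)$ as its label.
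\item For $i=1$ and then $i=2$:
\begin{enumerate}
\item Split the remaining demands of $W_i$ into \emph{groups} by label, and compute the greedy partition of each group.
\item Choose a uniformly random \emph{witness} in each piece, by taking the smallest of fresh ranks. Let $X_i$ be the set of these witnesses. Run $\Thin(X_i)$.
\end{enumerate}
\item Let $S'$ be the set of all heads from Step 3 that now lie in $N^+(W)$. Run $\Thin(S')$.
\item Return $S'\cap N^+(W)$.
\end{enumerate}
\end{minipage}}
\end{center}

A group lies within distance 2 of its label, and its possible heads lie within distance 3. So the label can compute the greedy partition and the witnesses. It follows that $\Root$ takes at most $r_0$ \Local\ rounds, for an absolute constant $r_0$, and uses $O(1)$ random words per node.

\begin{lemma}\label{lem:root}
The set returned by $\Root(S,f)$ dominates the remaining demands whenever $S$ dominates $W$. If $S$ is an $f$-skeleton, then whp the returned set is a $2L^{10}\sqrt f$-skeleton.
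\end{lemma}
\begin{proof}
A demand that remains at the end belongs to a piece, and the head of that piece is kept in Steps 4 and 5. This proves the first statement. For the second, we bound in turn the local numbers of labels, witnesses, and heads.

\emph{Labels.} We claim that whp, for each $v\in W_i$, the nodes of $W_i\cap N^+(v)$ have at most $L\sqrt f$ distinct labels. For $i=1$, these labels are marked nodes of $S\cap B_3(v)$. For any demand $v$, the expected number of such nodes is at most $\sqrt f$, so whp there are at most $L\sqrt f$. For $i=2$, the labels lie in $S\cap B_2(v)$. A demand $v$ with $|S\cap B_2(v)|>L\sqrt f$ ends up in $W_2$ with probability at most $e^{-L}$.

\emph{Witnesses.} Condition on everything that happens before $X_i$ is chosen, and fix $v\in W_i$. The size of $X_i\cap N^+(v)$ is a sum of independent indicators, one for each piece. A node $w$ is a witness with probability $1/|P(w)|$. By Lemma~\ref{lem:greedy}, each group contributes at most $L/6$ to the mean. At most $L\sqrt f$ groups meet $N^+(v)$, so the mean is at most $L^2\sqrt f/6$. Thus $X_i$ is $L^2\sqrt f$-bounded whp. By Lemma~\ref{lem:thin}, whp every demand $v$ that remains after Step 3, whether in $W_1$ or $W_2$, satisfies
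\begin{equation}\label{eq:wit}
|(X_1\cup X_2)\cap B_3(v)|\le2L^6\sqrt f .
\end{equation}

\emph{Heads.} Let $u\in S'$, and let $v\in N^+(u)$ be a demand that remains after Step 3. Each $u'\in S'\cap N^+(u)$ is the head of a piece, whose witness lies in $N^+(u')\subseteq B_3(v)$. All pieces are disjoint, so different heads give different witnesses. By \eqref{eq:wit}, $S'$ is $2L^6\sqrt f$-bounded. Applying Lemma~\ref{lem:thin} to Step 4 completes the proof.
\end{proof}

\subsection{Building a low-degree cluster graph}

A skeleton limits the number of clusters that a single demand can touch. Theorem~\ref{thm:sim} needs such a limit for a whole cluster.

\begin{lemma}\label{lem:cluster}
Given an $f$-skeleton $S$ for $W$, in $O(1)$ MPC rounds we can extend $I$ and compute a clustering of the remaining demands with centers in $S$. Whp it has degree $F=2f^3L^4$.
\end{lemma}
\begin{proof}
For $v\in W$, let $c(v)=v$ if $v\in S$, and otherwise let $c(v)$ be a neighbor of $v$ in $S$. Consider the ordered pairs $(s,s')$ of distinct centers such that some demand in $C_s$ has a neighbor in $C_{s'}$. For each such pair, choose one such demand $w(s,s')$. Let $X$ be the set of chosen demands. Run $\Thin(X)$, and restrict $c$ to the remaining demands. The set $X$ is found by sorting the edges by their pairs of centers, so all of this takes $O(1)$ rounds.

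The node $w(s,s')$ is within distance 1 of $s$ and within distance 2 of $s'$. If it lies in $N^+(v)$ for an original demand $v$, then both $s$ and $s'$ lie in $S\cap B_3(v)$. Hence $X$ is $f^2$-bounded. Similarly, one node $w$ is chosen for at most $f$ pairs, because $s=c(w)$ and $s'\in S\cap B_2(w)$.

Now suppose that a demand $v\in C_s$ remains. The original cluster $C_s$ lies in $B_2(v)$. By Lemma~\ref{lem:thin}, whp it contains at most $f^2L^4$ nodes of $X$. So its demands have neighbors in at most $f^3L^4$ other clusters. It remains to count the clusters that meet $N^+(s)$, which include $C_s$ itself. Their centers lie in $B_2(s)\subseteq B_3(v)$, so there are at most $f$ of them. The total is at most $f^3L^4+f\le F$.
\end{proof}

\subsection{Simulating \Root\ in low-memory MPC}

Fix an $f$-skeleton $S$ and the clustering of degree $F=2f^3L^4$ from Lemma~\ref{lem:cluster}. For every $U\subseteq W$, the set $c(U)\subseteq S$ is an $f$-skeleton for $U$ in $H_U$, because distances in $H_U$ are no smaller than in $G$.

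Define a \Local\ algorithm $\mathcal A_t$ on $H_U$ as follows. It starts with an empty independent set, demand set $U$, and skeleton $c(U)$. It calls $\Root$ $t$ times, with parameters $f_0,\dots,f_{t-1}$, where $f_0=f$ and $f_{j+1}=2L^{10}\sqrt{f_j}$. All distances are measured in $H_U$. It outputs its independent set as $J$ and its last skeleton as $Z$. The clusters stay fixed while the skeleton changes.

\begin{lemma}\label{lem:frugal}
For $1\le t\le n$, algorithm $\mathcal A_t$ is $\bigl(r_0t,\ F^{7t},\ 4L^{20}f^{1/2^t}\bigr)$-frugal.
\end{lemma}
\begin{proof}
Property (a) of Definition~\ref{def:frugal} follows from the first statement of Lemma~\ref{lem:root}. By induction, $f_j\le4L^{20}f^{1/2^j}$. So the second statement of that lemma gives property (c).

For (b), put $a_j=(2F^5L)^j$. We show by induction that after $j$ calls, every cluster contains at most $a_j$ skeleton nodes. For $j=0$, its only possible skeleton node is its center.

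Consider call $j\ge1$. A group lies within distance 2 of its label, so it meets at most $F^2$ clusters. The centers of these clusters belong to $H_U$ and dominate the group. By Lemma~\ref{lem:greedy}, the group has at most $F^2L$ pieces. Each label has at most two groups, and the heads and witnesses of their pieces are within distance 3 of the label. At most $F^3a_{j-1}$ labels are within distance 3 of a given cluster $C$. Hence $C$ contains at most $2F^5La_{j-1}=a_j$ heads and at most $a_j$ witnesses of call $j$. The new skeleton consists of heads, which completes the induction.

Only heads and witnesses join $J$. Since $F\ge2L\ge5$, we obtain
\[
|J\cap C|+|Z\cap C|\le2\sum_{j=1}^ta_j+a_t\le5a_t\le5F^{6t}\le F^{7t}.
\]
This count holds for all outcomes of the random choices.
\end{proof}

We can now obtain the effect of $t$ calls to $\Root$ in time logarithmic in $t$. Define the constant
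\[
\gamma=\frac{\eps}{30(2r_0+11)} .
\]

\begin{theorem}\label{thm:compress}
Let $S$ be an $f$-skeleton for $W$, and let $t\ge1$ be an integer with $(fL)^t\le n^\gamma$. In $O(1+\log t)$ MPC rounds we can, whp, extend $I$ and compute an $L^{25}f^{1/2^t}$-skeleton for the remaining demands.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:cluster} to get a clustering of degree $F=2f^3L^4\le(fL)^5$. The parameters of Lemma~\ref{lem:frugal} satisfy \eqref{eq:fit}, since
\[
F^{2r_0t+3}\cdot F^{7t}\cdot L\le F^{(2r_0+11)t}\le(fL)^{5(2r_0+11)t}\le n^{\eps/6}.
\]
So Theorem~\ref{thm:sim} yields sets $Z_1,\dots,Z_q$ that together dominate the remaining demands. Each is $d$-bounded for $d=4L^{20}f^{1/2^t}$.

For $j=1,\dots,q$ in turn, replace $Z_j$ by $Z_j\cap N^+(W)$ and run $\Thin(Z_j)$. Return $\bigl(\bigcup_jZ_j\bigr)\cap N^+(W)$. A demand that remains at the end has lost none of its dominators. By Lemma~\ref{lem:thin}, whp it has at most $qdL^4\le L^{25}f^{1/2^t}$ returned nodes within distance 3.
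\end{proof}

\subsection{Finishing off the 3-ruling set computation}

For the last step we use the MIS algorithm of Ghaffari~\cite{Gha16}, with the network decomposition of Rozho\v n and Ghaffari~\cite{RG20}. On a graph with at most $n$ nodes and maximum degree $d$, it computes an MIS whp in $O(\log d)+\poly(\log\log n)$ \Local\ rounds, using $\poly(\log n)$ random bits per node.

\begin{lemma}\label{lem:mis}
If $S$ is $\poly(\log n)$-bounded, then an MIS of $G[S]$ can be computed whp in $O(\log\log\log n)$ MPC rounds.
\end{lemma}
\begin{proof}
On $G[S]$ the \Local\ algorithm takes $r=\poly(\log\log n)$ rounds. A ball of radius $2r$, with its edges and random bits, takes $2^{\poly(\log\log n)}=n^{o(1)}$ words. We gather the balls of radius $r$ by doubling and compute each node's output from its ball.
\end{proof}

\begin{theorem}\label{thm:main}
For every constant $0<\eps<1$, a 3-ruling set of any graph can be computed whp in $O(\log\log\log n)$ rounds of the MPC model, with $O(n^\eps)$ memory per machine and $O(m+n^{1+\eps})$ total memory.
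\end{theorem}
\begin{proof}
Let $\lambda=n^{\gamma/4}$ and $T=\lceil\log_2\log_2n\rceil$. We run the following algorithm.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 2:} \textsc{3-RulingSet}$(G)$

\smallskip
Start with $I=\emptyset$. For stages $i=1,\dots,\lceil4/\gamma\rceil$:
\begin{enumerate}
\item Put each uncovered node into $X$ independently with probability $\min\{1,L\lambda^i/n\}$. Let $W$ be the set of uncovered nodes in $N^+(X)$.
\item Run $\Thin(X)$ and set $S=X\cap N^+(W)$.
\item Update $S$ by applying Theorem~\ref{thm:compress} with $t=1$, a total of $\lceil\log_2T\rceil$ times.
\item Update $S$ by applying Theorem~\ref{thm:compress} once with $t=T$.
\item Add an MIS of $G[S]$ to $I$.
\end{enumerate}
Return $I$.
\end{minipage}}
\end{center}

We show by induction that whp the set of uncovered nodes is $(n/\lambda^{i-1})$-bounded at the start of stage $i$. This is trivial for $i=1$. Assume it for stage $i$.

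The closed neighborhood of an uncovered node contains at most $L\lambda$ nodes of $X$ in expectation. So $X$ is $6L\lambda$-bounded whp. By Lemma~\ref{lem:thin}, Step 2 yields a $6L^5\lambda$-skeleton. In particular it is a $g_0$-skeleton for $g_0=n^{\gamma/2}$.

After $j$ applications in Step 3 we have a $g_j$-skeleton, where
\[
g_j=L^{25}\sqrt{g_{j-1}}\le L^{50}n^{\gamma/2^{j+1}}.
\]
Each application is permitted, because $g_jL\le L^{51}n^{\gamma/2}\le n^\gamma$ for all $j\ge 0$. Step 3 thus ends with a $g$-skeleton for some $g\le L^{50}n^{\gamma/(2T)}$.

Since $L^{51T}=2^{O((\log\log n)^2)}$, we have $(gL)^T\le L^{51T}n^{\gamma/2}\le n^\gamma$. So Step 4 is permitted too. As $g\le n$ and $2^T\ge\log_2n$, it yields a $2L^{25}$-skeleton. Lemma~\ref{lem:mis} therefore applies in Step 5, which covers all remaining demands.

Thus the stage covers every node that is put into $W$ in Step 1. An uncovered node with more than $n/\lambda^i$ uncovered nodes in its closed neighborhood is put into $W$ with probability at least $1-e^{-L}$. This completes the induction. In the last stage the sampling probability is 1, so all nodes end up covered. Since $I$ is independent, it is a 3-ruling set.

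Steps 1 and 2 take $O(1)$ rounds, Steps 3 and 4 take $O(\log T)$ rounds, and Step 5 takes $O(\log\log\log n)$ rounds. There are $O(1)$ stages, and $\log T=O(\log\log\log n)$.
\end{proof}

\section{The Complexity of $\beta$-Ruling Sets}\label{sec:beta}

A 3-ruling set is a $\beta$-ruling set for every $\beta\ge3$. We now compare Theorem~\ref{thm:main} with the known conditional lower bounds.

The \emph{1-vs-2 cycles conjecture} states that no low-memory MPC algorithm with polynomial total memory can distinguish, with high probability and in $o(\log n)$ rounds, one $n$-cycle from two $n/2$-cycles. Following~\cite{CDP21}, an algorithm is \emph{component-stable} if the output of a node is determined by the node, its connected component (with IDs), $n$, $\Delta$, and a shared random seed of polynomial length. We use three published results.

\begin{enumerate}
\item[(R1)] \emph{Lifting}~\cite{GKU19,CDP21}. Consider a problem whose solutions can be checked in $O(1)$ \Local\ rounds. Suppose it requires $\tau(N,\Delta)$ rounds for \Local\ algorithms that have shared randomness, know an upper bound $N$ on the number of nodes, and err with probability at most $1/N$. Suppose also that $\tau(N,\Delta)=O(\log^aN)$ for some $a<1$, and that $\tau(N^c,\Delta)\le c\,\tau(N,\Delta)$ for $c\ge1$. Then, under the conjecture, no component-stable low-memory MPC algorithm solves it with probability $1-1/n$ in $o(\log\tau(n,\Delta))$ rounds.
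\item[(R2)] Under the conjecture, no component-stable low-memory MPC algorithm computes an MIS with probability $1-1/n$ in $o(\log\log n)$ rounds~\cite{GKU19,CDP21}.
\item[(R3)] For constant $\beta$, deterministic \Local\ algorithms for $\beta$-ruling sets require $\Omega(\min\{\Delta^{1/\beta},\log_\Delta n\})$ rounds~\cite{BBKO22}.
\end{enumerate}

\begin{corollary}\label{cor:tight}
Let $\beta\ge3$ be a constant. There is a component-stable algorithm that computes a $\beta$-ruling set whp in $O(\log\log\log n)$ rounds, within the memory bounds of Theorem~\ref{thm:main}. If the 1-vs-2 cycles conjecture holds, then no component-stable low-memory MPC algorithm with success probability $1-1/n$ computes a $\beta$-ruling set in $o(\log\log\log n)$ rounds, or an MIS in $o(\log\log n)$ rounds.
\end{corollary}
\begin{proof}
In Algorithm 2, let each node read its random words from a part of the seed determined by its ID. All parameters depend only on $n$ and $\eps$, and all other choices are made by ID within a component. Each bad event in the analysis concerns a single component, so independence between components is not needed. Before each use of doubling, discard every cluster (in Lemma~\ref{lem:mis}, every node) that exceeds its stated size or degree bound. Whp nothing is discarded, and now a failure in one component cannot affect another through a memory overflow. The algorithm is therefore component-stable.

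The statement about MIS is (R2). The lower bound for ruling sets is a standard application of (R1), recorded for $\beta=2$ in~\cite{GP24}. For a suitable $k=\Theta(\sqrt{\log N})$, there are fewer than $N$ graphs with at most $k$ nodes and IDs of $O(\log k)$ bits. A \Local\ algorithm with error probability $1/N$ thus has a seed that is correct on all of them. Fixing this seed and applying (R3) shows that we may take
\[
\tau(N,\Delta)=\Theta\bigl(\min\{\Delta^{1/\beta},\ \log_\Delta\log N\}\bigr)
\]
in (R1). For $\Delta=\lceil(\log\log n)^\beta\rceil$ we have $\log\tau(n,\Delta)=\Omega(\log\log\log n)$.
\end{proof}

\section{Conclusions and Future Work}

Ruling sets of radius 3 can be computed in $O(\log\log\log n)$ low-memory MPC rounds. Under the 1-vs-2 cycles conjecture, no larger constant radius allows an asymptotically faster component-stable algorithm. Three questions remain.

The first is the case $\beta=2$, where the $O(\log^{1/6}\Delta\cdot\log\log n)$ bound of~\cite{KPP20} still stands for general graphs. Both Lemma~\ref{lem:root} and Lemma~\ref{lem:cluster} use the third hop. The second is whether $O(\log\log\log n)$ rounds can be achieved with $\tilde O(m+n)$ total memory. We exceed this amount only when doubling. The third is whether an algorithm that is not component-stable can be faster.

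\end{document}
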